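# Step Efficiency, Convergence and Path Length in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of a descent step is the reduction in the objective divided by the product of the step length and the gradient norm. It is shown that, for every bounded descent sequence of a differentiable convex function on $R^p$, $p\ge2$, the running mean of the efficiency, as a function of the distance travelled, belongs to $L^q$ with $q=2^{p-1}$. Nothing is assumed about how the steps are generated, and the exponent is sharp. A nonincreasing lower bound $\varphi(t)\le 1/50$ on the efficiency after distance $t$ forces all bounded descent sequences to converge if and only if $\int\varphi^q=\infty$. For fixed $p$ and efficiency at least $c$, the largest ratio of length to diameter has exact order $c^{-q}$ as $c\to0$. The logarithm of the largest ratio of length to initial distance from a minimizer has exact order $c^{-q/2}$. Applications are made to norm constrained trust region methods with convex objective, and to random variable selection.

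AMS(MOS) classifications: 65K05, 90C25, 52A40.

## 1. Introduction

The problem considered is
$$\min_x F(x),$$
where $F:R^p\to R$ is convex and differentiable, and $p\ge2$. A *descent sequence* is any finite or infinite sequence with $F(x_{k+1})\le F(x_k)$. With $|\cdot|$ denoting the Euclidean norm, put
$$h_k=x_{k+1}-x_k,\qquad T_k=\sum_{i<k}|h_i|,\qquad \delta_k=\frac{F(x_k)-F(x_{k+1})}{|\nabla F(x_k)|},\tag{1.1}$$
where $\delta_k=0$ if the gradient vanishes. The ratio $\delta_k/|h_k|$ will be called the *efficiency* of the step. By convexity it is at most the cosine of the angle between $h_k$ and $-\nabla F(x_k)$. For a step that passes an Armijo test it is at least a fixed multiple of this cosine.

Inefficient steps arise in both of the settings brought together by Osborne [10]:

- Trust region computation. The correction minimizes a model over a ball in a general norm. Its efficiency depends on the shape of the ball and the conditioning of the model, and both can change as the iteration proceeds.
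- Variable selection. Only some components of $x$ are altered. If the selection is poor then the step can be almost orthogonal to the gradient.

The convergence theorem in [10] concerns limit points. The questions addressed here, for convex $F$, are how much efficiency is needed for the whole sequence to converge, and how far the sequence can travel before it does so.

Throughout,
$$q=2^{p-1},\qquad K=64p^{5/2},\qquad \bar c(t)=\frac1t\sum_{k:\,T_{k+1}\le t}\delta_k .$$
Thus $\bar c(t)$ is the mean efficiency up to distance $t$. The basic result is that every descent sequence of finite diameter $D$ satisfies
$$\int_0^\infty \bar c(t)^q\,dt\le(7K)^qD.\tag{1.2}$$
This requires no angle condition, step size rule, Lipschitz constant or error bound. The inequality and its method of proof, together with matching examples, give the following results.

1. Let $\varphi:[0,\infty)\to(0,1/50]$ be nonincreasing. The condition $\delta_k\ge\varphi(T_k)|h_k|$ forces convergence of all bounded descent sequences, for all $F$, if and only if $\int_0^\infty\varphi^q=\infty$.
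2. If every step has efficiency at least $c\le1/50$, then the supremum of the ratio of length to diameter lies between $(50c)^{-q}$ and $(K/c)^q$.
3. Under the same condition, the supremum of the ratio of length to initial distance from a minimizer lies between $\exp\{(50c)^{-q/2}\}$ and $\exp\{45(5K/c)^{q/2}\}$.

The suprema are taken over all $F$ and all descent sequences with the stated efficiency. The lower bounds are not asserted for any one algorithm with a fixed norm.

The next section estimates the efficiency of a trust region step and reviews earlier work. Section 3 proves an inequality for arbitrary polygonal paths which contains (1.2). Convergence results follow in section 4, including results without compactness in which efficiency is needed only on average or in conditional expectation. Section 5 bounds the length in terms of the initial error. The examples occupy the final section.

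## 2. The efficiency of a trust region step

Let $F=\frac12|f|^2$, with $f$ continuously differentiable. The algorithm of [10] is taken in the following form, in which the norm may change between iterations. This allows the variables to be rescaled as in Moré [9].

1. Fix $0<\eta<1$, $0<\alpha<1<\beta$, and an initial radius $\kappa>0$.
2. At $x_k$, stop if $\nabla F(x_k)=0$. Otherwise choose a norm $\|\cdot\|$, and let $A$ be the Jacobian of $f$ at $x_k$.
3. Find $h$ minimizing $|f(x_k)+Ah|$ subject to $\|h\|\le\kappa$. Put $P=F(x_k)-\frac12|f(x_k)+Ah|^2$.
4. If $F(x_k)-F(x_k+h)<\eta P$, replace $\kappa$ by $\alpha\kappa$ and return to 3.
5. Put $x_{k+1}=x_k+h$. If the first trial was accepted, replace $\kappa$ by $\beta\kappa$. Return to 2.

The classical theory of descent methods, typified by Zoutendijk's condition [13], gives information about gradients rather than iterates. Absil, Mahony and Andrews [1] used a fixed lower bound on the efficiency to prove convergence of bounded iterates for analytic objectives. Attouch, Bolte and Svaiter [2] obtained related results from the Kurdyka–Łojasiewicz inequality. Smooth convex functions need not satisfy that inequality [3], and Bolte and Pauwels [4] have given smooth convex examples on which several standard methods fail to converge. Arguments based on Fejér monotonicity allow the metric to change, but impose a summability condition on the changes [5]. Steps in general norms without Fejér monotonicity are studied in [11].

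The closest results on length begin with Manselli and Pucci [8], who used the mean width of a convex hull to bound the length of Euclidean steepest descent curves. Finite length was later established for bounded self-contracted curves in Euclidean space [6] and in finite dimensional normed spaces [12], and for some relaxations of this class [7]. These results impose a condition at every point of the curve, whereas the inequality of section 3 holds for every polygonal path. The use of a mean of support functions as a monotone quantity is taken from [8] and [6].

Convexity of $F$ enters the length estimates only through the following fact.

**Lemma 1** *The convex set $\{y:F(y)\le F(x_{k+1})\}$ contains all the iterates after $x_k$, and its distance from $x_k$ is at least $\delta_k$.*

Proof. For $y$ in this set,
$$F(x_k)-F(x_{k+1})\le F(x_k)-F(y)\le|\nabla F(x_k)|\,|x_k-y|.\qquad ■$$

Let $\chi_k$ be the spectral condition number of $A$ at iteration $k$, taken to be infinite if $\operatorname{rank}A<p$. Let $\nu_k$ be the ratio of the greatest to the least value of $|h|$ on the unit sphere of the current norm.

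**Lemma 2** *An accepted step satisfies $\delta_k\ge\eta|h_k|/\max(2\chi_k,\nu_k)$.*

Proof. Assume $\chi_k<\infty$. The multiplier conditions for step 3 are
$$-\nabla F=A^TAh+\mu v,\qquad \mu\ge0,\quad v\in\partial\|h\|.$$
They give $P=\frac12|Ah|^2+\mu v^Th$. Now $|A^TAh|\,|h|\le\chi_k|Ah|^2$ and $|v|\,|h|\le\nu_kv^Th$. Hence $|\nabla F|\,|h|\le\max(2\chi_k,\nu_k)P$, and the acceptance test gives the result. ■

## 3. An inequality for polygonal paths

No objective function is involved in this section. Let $x_0,\dots,x_N$ be arbitrary points of $R^p$, with diameter $D$, and let $h_k$ and $T_k$ be as in (1.1). Define
$$d_k=\operatorname{dist}\bigl(x_k,\operatorname{conv}\{x_{k+1},\dots,x_N\}\bigr),\qquad H_k(u)=\max_{j\ge k}u^Tx_j .$$
For a nonempty compact subset $U$ of the cube $[-1,1]^p$ put
$$d_k(U)=\max_{u\in U}\bigl(H_k(u)-H_{k+1}(u)\bigr),\qquad G_k^U(x)=\max_{u\in U}\bigl(u^Tx-H_k(u)\bigr).$$

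An *$m$-section* is a subset of a facet of the cube obtained by letting $m$ coordinates range over $[-1,1]$ and fixing the others. Thus the $0$-sections are points and the $(p-1)$-sections are the $2p$ facets. A *block* is a set of consecutive indices $B=\{r,\dots,s-1\}$ with $s\le N$. Its inner length is
$$L(B)=\sum_{k=r}^{s-2}\|h_k\|_1 .$$

The proof compares each section with a grid of sections of one dimension less. Four observations are needed.

(i) The quantity $d_k(U)$ is subadditive in $U$, and $0\le d_k(U)\le\|h_k\|_1$. If $d_k>0$, there is a Euclidean unit vector $u$ with $u^Tx_k-H_{k+1}(u)=d_k$. Enlarging $u$ until it meets the surface of the cube shows that
$$d_k\le\sum_{Q}d_k(Q),\tag{3.1}$$
where $Q$ runs over the facets.

(ii) Since $H_k(u)=\max(u^Tx_k,H_{k+1}(u))$,
$$d_k(U)=\max\bigl(0,G^U_{k+1}(x_k)\bigr),\qquad G_k^U(x_k)=\min\bigl(0,G^U_{k+1}(x_k)\bigr).$$
Therefore
$$d_k(U)=G^U_{k+1}(x_k)-G_k^U(x_k).\tag{3.2}$$

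(iii) Let $U$ be an $m$-section with $m\ge1$. Let $n\ge1$ be an integer and let $0\le\tau\le1$. Let $Z$ consist of the points of $U$ at which at least one free coordinate takes one of the values
$$-1+2(l+\tau)/n,\qquad l=0,\dots,n-1 .$$
Then $Z$ is a union of $mn$ sections of dimension $m-1$. Put $W_k=G_k^U-G_k^Z$.

For fixed $x$, let $u$ and $u'$ maximize the concave function
$$u\mapsto u^Tx-H_k(u)=\min_{j\ge k}u^T(x-x_j)$$
over $U$ and $Z$ respectively. Let $u''$ be the first point of $Z$ on the segment from $u$ to $u'$. By concavity $u''$ is also a maximizer over $Z$. No coordinate can change by $2/n$ without meeting a grid value, so $\|u-u''\|_\infty\le2/n$. It follows that
$$0\le W_k(x)\le\frac2n\max_{j\ge k}\|x-x_j\|_1 .\tag{3.3}$$

The vectors $u$ and $u''$ are subgradients at $x$ of the convex functions $G_k^U$ and $G_k^Z$. Integrating the derivatives of these functions along a segment gives
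$$|W_k(x)-W_k(y)|\le\frac2n\|x-y\|_1 .\tag{3.4}$$
By (3.2), $d_k(U)-d_k(Z)=W_{k+1}(x_k)-W_k(x_k)$. Summing over a block and using (3.4) yields
$$\sum_{k\in B}d_k(U)\le\sum_{k\in B}d_k(Z)+\frac2nL(B)+W_s(x_{s-1})-W_r(x_r).\tag{3.5}$$

(iv) Let $\ell>0$ and $a\ge0$. Suppose that $a'\le\ell$, and that $a'\le mna+2\ell/n$ for every integer $n\ge1$. Then
$$a'\le4\sqrt{m\ell a}.\tag{3.6}$$
This is immediate if $ma\ge\ell$ or $a=0$. Otherwise the choice $n=\lceil\sqrt{2\ell/(ma)}\,\rceil$ gives $a'\le(2\sqrt2+1)\sqrt{m\ell a}$.

If nonnegative numbers $a_m$ satisfy $a_m\le4\sqrt{m\ell a_{m-1}}$ for $m_0<m\le p-1$, then induction gives
$$a_{p-1}\le16p\,\ell\,(a_{m_0}/\ell)^{2^{m_0}/q}.\tag{3.7}$$

**Theorem 3** *For arbitrary points $x_0,\dots,x_N$ in $R^p$, $p\ge2$,*
$$\sum_{k<N}d_k\le KD^{1/q}T_N^{1-1/q},\tag{3.8}$$
*and*
$$\int_0^\infty\Bigl(\frac1t\sum_{k:\,T_{k+1}\le t}d_k\Bigr)^qdt\le(7K)^qD.\tag{3.9}$$

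Proof. Assume $D>0$. Let $B=\{r,\dots,s-1\}$ be a block with $T_s\le t$, where $t\ge D$. Put $\ell=2\sqrt p\,t$, so that $\ell\ge L(B)+\sqrt p\,D$.

Fix a facet $Q$. For each choice of $m$ of its free coordinates, average $\sum_{k\in B}d_k(U)$ over the corresponding $m$-sections $U$ of $Q$, the other free coordinates of $Q$ being uniformly distributed. Let $a_m$ be the largest of these averages. By (i), $a_m\le\ell$. By (3.3) and (3.5),
$$\sum_{k\in B}d_k(U)\le\sum_{k\in B}d_k(Z)+2\ell/n .$$
Using subadditivity, and averaging over $\tau$ and over $U$, gives
$$a_m\le mna_{m-1}+2\ell/n .$$
Thus (3.7) applies with $m_0=0$. Here $a_{p-1}=\sum_{k\in B}d_k(Q)$. For a single point the sum telescopes, so $a_0$ is the mean of $H_r-H_s$ over $Q$.

Let $w(B)$ be the mean of $(H_r-H_s)/\sqrt p$ over the whole surface of the cube. Summing over the facets, and using (3.1) and the concavity of $a^{1/q}$, gives
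$$\sum_{k\in B}d_k\le K\,w(B)^{1/q}\,t^{1-1/q}.\tag{3.10}$$
Since $H_0-H_N\le\sqrt p\,D$ on the cube, the numbers $w(B)$ for disjoint blocks have sum at most $D$. Taking a single block, with $t=T_N$, proves (3.8).

For (3.9) use the blocks
$$B_0=\{k:T_{k+1}\le D\},\qquad B_i=\{k:2^{i-1}D<T_{k+1}\le2^iD\},\quad i\ge1 .$$
Put $w_i=w(B_i)$, with $w_i=0$ if $B_i$ is empty. Let $2^{i-1}D<t\le2^iD$, $i\ge1$. As $q\ge2$, (3.10) gives
$$\frac1t\sum_{T_{k+1}\le t}d_k\le2K(2^iD)^{-1/q}\sum_{j\le i}2^{-(i-j)/2}w_j^{1/q}.$$
Raise this to the power $q$, integrate, and sum over $i$. Since $\sum_{i\ge0}2^{-i/2}<7/2$, Young's convolution inequality bounds the integral over $t>D$ by $\frac12(7K)^qD$. The integrand never exceeds $1$, so the range $t\le D$ contributes at most $D$. ■

## 4. Convergence of the iterates

By Lemma 1, $\delta_k\le d_k$ on every finite initial part of a descent sequence. Theorem 3 therefore applies directly.

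**Theorem 4** *Let a descent sequence have finite diameter $D$. Then (1.2) holds, and:*

*(a) If $\delta_k\ge\varphi(T_k)|h_k|$ for all $k$, where $\varphi:[0,\infty)\to(0,1]$ is nonincreasing and $\int_0^\infty\varphi^q=\infty$, then the sequence has finite length and converges.*

*(b) If $\sum_{k<N}\delta_k\ge cT_N$ for some $N$ and some $c>0$, then $T_N\le(K/c)^qD$.*

Proof. Inequality (1.2) follows from (3.9) by monotone convergence, and (b) follows from (3.8).

For (a), suppose that $T_k\to\infty$. No step is longer than $D$. Hence, for $t\ge2D$, the steps with $T_{k+1}\le t$ have total length at least $t/2$. It follows that $\bar c(t)\ge\varphi(t)/2$ for these $t$, contradicting (1.2). ■

Boundedness need not be assumed if there is a minimizer and the mean efficiency stays away from zero.

**Theorem 5** *Suppose that $F$ has a minimizer.*

*(a) An infinite descent sequence has finite length if $\liminf_{N\to\infty}T_N^{-1}\sum_{k<N}\delta_k>0$.*

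*(b) A random descent sequence, adapted to a filtration $(\mathcal F_k)$, has finite length almost surely if, for some constant $c>0$ and all $k$,*
$$E(\delta_k\mid\mathcal F_k)\ge c\,E(|h_k|\mid\mathcal F_k).$$

Proof. Place the origin at a minimizer, and put
$$R_k=\max(1,|x_0|,\dots,|x_k|),\qquad y_k=x_k/R_k,\qquad S_N=\sum_{k<N}|h_k|/R_k .$$
Since $R_{k+1}\le R_k+|h_k|$,
$$|y_{k+1}-y_k|\le2|h_k|/R_k,\qquad R_N\le R_0e^{S_N},\qquad T_N\le R_NS_N .$$
It is therefore enough to bound $S_N$.

The set in Lemma 1 is convex and contains the origin, so it contains $R_ky_j$ for every $j>k$. Apply (3.8) to the path $y_0,\dots,y_N,0$. Its diameter is at most $2$ and its length is at most $2S_N+1$. The result is
$$\sum_{k<N}\delta_k/R_k\le2K(S_N+1)^{1-1/q}.\tag{4.1}$$

In case (a) there are $c>0$ and $M\ge0$ such that $\sum_{k<N}(\delta_k-c|h_k|)\ge-M$ for all $N$. The weights $1/R_k$ are nonincreasing and at most $1$. Summation by parts shows that the left side of (4.1) is at least $cS_N-M$. Hence $S_N$ is bounded.

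In case (b), $R_k$ is $\mathcal F_k$ measurable, and $\delta_k\le R_k$ by Lemma 1. Thus $ES_N$ is finite. By (4.1) and Jensen's inequality,
$$c\,ES_N\le2K(ES_N+1)^{1-1/q}.$$
So $ES_N$ is bounded, and $S_N$ has a finite limit almost surely. ■

**Example 6** *Let the algorithm of section 2 generate an infinite sequence for a convex $F$ which has a minimizer. Suppose that*
$$\liminf_{N\to\infty}\frac1{T_N}\sum_{k<N}\frac{|h_k|}{\max(2\chi_k,\nu_k)}>0 .$$
*Then the iterates converge. If the norms are uniformly equivalent to the Euclidean norm, then the limit minimizes $F$.*

Convergence follows from Lemma 2 and Theorem 5(a). Suppose the gradient at the limit is not zero. Then, uniformly for large $k$ and small $\kappa$, the predicted reduction $P$ is at least a fixed multiple of $\kappa$, and it differs from the actual reduction by $o(\kappa)$. All sufficiently small radii are therefore accepted, so the accepted radii are bounded away from zero. As $P$ is nondecreasing in $\kappa$, the actual reductions are also bounded away from zero. This contradicts $F\ge0$.

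The level sets may be unbounded here, and the Jacobian may be singular at infinitely many iterates.

**Example 7** *Let $F$ have a minimizer and a gradient with Lipschitz constant $L$. Let $h_k=-M_k\nabla F(x_k)/L$, where $M_k$ is a random symmetric matrix with $0\preceq M_k\preceq I$. Suppose that the expectation of $M_k$ given the past is at least $\theta I$, for a fixed $\theta>0$. Then the iterates have finite length almost surely.*

Indeed, with $g=\nabla F(x_k)$, the reduction in $F$ is at least $g^TM_kg/(2L)$, while $|h_k|\le|g|/L$. So Theorem 5(b) applies with $c=\theta/2$. Diagonal $M_k$ corresponds to random selection and scaling of the variables, with probabilities that may depend on the whole history.

## 5. Length in terms of the initial error

Inequality (4.1) bounds the logarithm of the length by a multiple of $c^{-q}$ when the efficiency is at least $c$. The correct exponent is half of this. When the scale of the path grows geometrically, a one dimensional section contributes only a bounded amount, and one square root in section 3 is saved.

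**Theorem 8** *Let a descent sequence satisfy $\delta_k\ge c|h_k|$ for all $k$, where $0<c\le1$. Let $z$ be any point with $F(z)\le F(x_k)$ for all $k$. Then*
$$\sum_k|h_k|\le|x_0-z|\exp\{45(5K/c)^{q/2}\}.$$

Proof. Take $z=0$. If $x_0=0$ then every $\delta_k$, and so every step, vanishes. Assume that $x_0\ne0$.

*Choice of blocks.* Put $k_0=0$. Given $k_j$, put $R_j=2\|x_{k_j}\|_1$, and let $k_{j+1}$ be the first later index with $\|x_k\|_1>R_j$. Then $R_{j+1}>2R_j$. Suppose that $k_0,\dots,k_J$ exist, with $J\ge1$, and put
$$M=\sum_{j<J}(R_{j+1}/R_j-1)\ge\max\bigl(J,\log(R_J/R_0)\bigr).$$

For $j<J$, let $B_j$ be the longest block in $\{k_j,\dots,k_{j+1}-1\}$ which ends at $k_{j+1}-1$ and has $L(B_j)\le3R_j$. Its points satisfy $\|x_k\|_1\le R_j$, and
$$\sum_{k\in B_j}\|h_k\|_1\ge(R_{j+1}-R_j)/2 .\tag{5.1}$$
If $B_j$ begins at $k_j$, this is the triangle inequality. Otherwise $L(B_j)>R_j$, because the preceding step has $l_1$ length at most $2R_j$. The last step of the block then adds at least $R_{j+1}/2-R_j$.

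Apply the notation of section 3 to the sequence formed by the points of $B_0,\dots,B_{J-1}$, followed by the origin. All the functions $H_k$ are now nonnegative. Define
$$\Sigma(U)=\sum_{j<J}\frac1{R_j}\sum_{k\in B_j}d_k(U).$$
The last point of $B_j$ has $d_k(U)\le R_j$, so $\Sigma(U)\le4J$ by (i). By Lemma 1, (3.1) and (5.1),
$$\frac{cM}{2\sqrt p}\le\sum_Q\Sigma(Q).\tag{5.2}$$

*The end terms.* Let $\Phi_j$ be the function $H_k$ at the first index of $B_j$, and let $\Phi_J=0$. For a section $U$ put
$$b_j=\min_U\Phi_j-\min_U\Phi_{j+1}\ge0 .$$
In (3.5), use (3.4) to move the arguments of the last two terms to the origin. Since $G^Z_k(0)$ is nondecreasing in $k$, $W_s(0)-W_r(0)\le b_j$. Therefore
$$\sum_{k\in B_j}d_k(U)\le\sum_{k\in B_j}d_k(Z)+\frac{10R_j}n+b_j .\tag{5.3}$$

If $b_j>0$, then at a minimizer of $\Phi_{j+1}$ on $U$ the value of $\Phi_j$ is attained by a point of $B_j$. Hence $\min_U\Phi_j\le R_j$. Telescoping from the first such $j$ gives
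$$\sum_jb_j/R_j\le1 .\tag{5.4}$$

*One dimensional sections.* Let $U$ be a $1$-section, identified with $[-1,1]$, and put
$$\pi_j=\frac1{R_j}\int_{-1}^1(\Phi_j-\Phi_{j+1}).$$
Average (5.3) over $\tau$, and apply (3.6) with $m=1$, $\ell=5$ and $a=\pi_j/2$. This gives
$$\frac1{R_j}\sum_{k\in B_j}d_k(U)\le7\sqrt{\pi_j}+\frac{b_j}{R_j}.\tag{5.5}$$

Let $E_j$ be the subset of $U$ on which $\Phi_j>\Phi_{j+1}$, and let $I_j$ be the smallest closed interval containing $E_0,\dots,E_j$. Indices with $I_j$ empty have $\pi_j=0$ and can be ignored. At the first remaining index put $\omega_j=\mu_j=2$. At later indices let $\omega_j$ be the increase in length from $I_{j-1}$ to $I_j$, and put $\mu_j=\mu_{j-1}/2+\omega_j$. Then $\sum\omega_j\le4$ and $\sum\mu_j\le8$.

It is claimed that $\Phi_j\le\mu_jR_j$ on $I_j$. At each point of $E_j$, the function $\Phi_j$ agrees with an affine minorant whose values and slope are at most $R_j$ in modulus. With convexity, this proves the claim at the first index. At a later index, induction gives
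$$\Phi_j\le\Phi_{j-1}\le\mu_{j-1}R_j/2\quad\text{on }I_{j-1}.$$
Every point of $E_j$ is within $\omega_j$ of $I_{j-1}$, so the bound on the slope gives $\Phi_j\le\mu_jR_j$ on $E_j$. Convexity extends this to $I_j$.

Now put $P_j=R_j^{-1}\int_{I_j}\Phi_j$, so that $\pi_j\le P_j$. The claim shows that
$$P_j\le P_{j-1}/2+\omega_j\mu_j\le P_{j-1}/2+\mu_j^2 .$$
Hence $\sqrt{P_j}\le\sqrt{P_{j-1}/2}+\mu_j$, and
$$\sum_j\sqrt{\pi_j}\le\frac8{1-2^{-1/2}}<28 .$$
By (5.4) and (5.5), $\Sigma(U)\le197$.

*Higher dimensions.* Let $a_m$ be one more than the supremum of $\Sigma$ over all $m$-sections, and let $\ell=5J$. Then $a_1\le200$ and $a_m\le\ell$. For $m\ge2$, (5.3) and (5.4) give
$$a_m\le mn(a_{m-1}-1)+2+10J/n\le mna_{m-1}+2\ell/n .$$
Apply (3.7) with $m_0=1$, substitute in (5.2), and use $J\le M$. The result is
$$\frac{cM}{2\sqrt p}\le160p^2\,40^{2/q}M^{1-2/q}.$$
Thus $M\le40Y$, where $Y=(5K/c)^{q/2}$.

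It follows that there is a last index $k_J$, and that every iterate satisfies $\|x_k\|_1\le2e^{40Y}\|x_0\|_1$. This is also true if $k_1$ does not exist. By Theorem 4(b), the length is at most
$$4\sqrt p\,(K/c)^qe^{40Y}|x_0|\le e^{45Y}|x_0| .\qquad ■$$

**Remark 9** *Theorems 4, 5(a) and 8 hold, with the same proofs, for any function with convex level sets, provided $\delta_k$ is redefined as the distance in Lemma 1. In this form they allow nonsmooth terms, such as an $l_1$ penalty, and convex constraints.*

## 6. Sharpness of the exponents

The examples are constructed as geometric sequences first, and an objective is fitted afterwards. This order of construction is used in [3] and [4]. A simple form of fitting is enough here.

**Lemma 10** *Let $(x_k)$ be a finite or infinite sequence. Suppose there are unit vectors $n_k$ and numbers $\gamma_k>0$ with $n_k^T(x_k-x_j)\ge\gamma_k$ for all $j>k$. For each $0<\theta<1$ there is a convex $C^\infty$ function $F\ge0$ for which $(x_k)$ is a descent sequence with $\delta_k\ge\theta\gamma_k$. It vanishes at each $z$ satisfying $n_k^T(x_k-z)\ge\gamma_k$ for all $k$.*

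Proof. Smoothing a slightly shifted hinge gives a convex $C^\infty$ function $\zeta$ which vanishes on $(-\infty,0]$ and has $\zeta(1)>\theta\zeta'(1)>0$. Put
$$F(x)=\sum_kw_k\,\zeta\bigl(1+n_k^T(x-x_k)/\gamma_k\bigr),\qquad w_k>0 .$$
Term $i$ vanishes, together with its gradient, at every $x_j$ with $j>i$. If the terms after the $k$th were absent, $\delta_k$ would therefore equal $\gamma_k\zeta(1)/\zeta'(1)$, which exceeds $\theta\gamma_k$.

Choose the weights successively, each so small that the total effect of the later terms preserves $\delta_k\ge\theta\gamma_k$, and that the series converges with all its derivatives on compact sets. Each weight is subject to only finitely many conditions. ■

Call a function on $[0,\infty)$ a *staircase* if it is positive, nonincreasing, and constant on each interval $[i,i+1)$. A Lipschitz curve $x(t)$, $t\ge0$, has *rate* $\rho$ and *cap* $\epsilon$ if these are staircases and there are *normals* $g(t)$, with first component $1$, such that
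$$g(t)^T\bigl(x(t)-x(t')\bigr)\ge\min\Bigl(\int_t^{t'}\rho,\ \epsilon(t)\Bigr),\qquad t'>t .\tag{6.1}$$
One extra dimension allows the rate to be replaced by a multiple of its square root.

**Lemma 11** *Let $a>0$, and let $x(t)$ have rate $\rho\le a^2/16$ and cap $\epsilon$. Then there is a curve $(x(t)+v(t)e_1,\ y(t))$ in one more dimension, with rate $a\sqrt\rho$ and normals $(g(t),u(t))$, such that $v(0)=y(0)=0$ and*
$$|v|\le\frac{a^2}4,\qquad|\dot v|\le\frac{3a^2}2,\qquad0\le y\le\frac a2,\qquad|\dot y|\le\frac{4a}3,\qquad|u|\le\frac{5a}4 .$$
*The function $y$ is piecewise linear, with variation $a$ on each interval $[i,i+1]$. If $\rho\le\epsilon$, it can be arranged that $y(i)=0$ and $y(i+\frac12)=a/2$ for all integers $i\ge0$.*

Proof. Choose a staircase $\lambda$ such that $1/(2\lambda)$ is an integer and $2\lambda\rho\le\epsilon$. If $\rho\le\epsilon$, take $\lambda=1/2$. Divide each unit interval into cycles of duration $\lambda$. Each cycle consists of a *leg* followed by a *pause*. The pause has duration $\lambda\sqrt\rho/a\le\lambda/4$.

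On successive legs let $y$ move linearly from $0$ to $a\lambda$, and from $a\lambda$ back to $0$. On pauses let it be constant. Thus $y=0$ at the integers, which are the only times at which $\lambda$ can change. Define $b$ and $v$ by
$$b(0)=0,\qquad \dot b=\rho-a\sqrt\rho\,1_{\rm pause},\qquad v=b-\frac{y^2}{2\lambda}.$$
Then $b$ vanishes at the end of each cycle, and $0\le b\le\lambda\rho$.

Associate with $t$ the leg in progress, or the next leg if $t$ lies in a pause. Let $\lambda_*$ and $\rho_*$ be the values on this leg, and let $\sigma=\pm1$ be its direction. Put
$$u(t)=y(t)/\lambda_*-\sigma\sqrt{\rho_*}.$$
The stated bounds follow directly from these definitions.

Let $t'>t$ and $\Delta=y(t')-y(t)$. Because $\lambda$ is nonincreasing, and changes only when $y=0$,
$$\frac{y(t)^2}{\lambda(t)}=\frac{y(t)^2}{\lambda_*},\qquad \frac{y(t')^2}{\lambda(t')}\ge\frac{y(t')^2}{\lambda_*}.$$
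The left side of (6.1) for the new curve is therefore at least
$$g(t)^T\bigl(x(t)-x(t')\bigr)+b(t)-b(t')+V,\qquad V=\frac{\Delta^2}{2\lambda_*}+\sigma\sqrt{\rho_*}\,\Delta\ge-\frac{\lambda_*\rho_*}2 .\tag{6.2}$$

Suppose first that $\int_t^{t'}\rho\le\epsilon(t)$. The terms of (6.2) other than $V$ then total at least $\int_t^{t'}a\sqrt\rho\,1_{\rm pause}$. There are two possibilities.

- If $t'$ is no later than the end of the pause following the associated leg, then $V\ge\int_t^{t'}a\sqrt\rho\,1_{\rm leg}$. So (6.2) is at least $\int_t^{t'}a\sqrt\rho$.
- Otherwise $[t,t']$ contains the whole of that pause, which contributes $\lambda_*\rho_*$. So (6.2) is at least $\lambda_*\rho_*/2$.

Suppose next that $\int_t^{t'}\rho>\epsilon(t)$. Since $\lambda\rho$ is nonincreasing, (6.2) is at least
$$\epsilon(t)-\tfrac32\lambda(t)\rho(t)\ge\tfrac12\lambda(t)\rho(t).$$
Thus the new curve has rate $a\sqrt\rho$ and cap $\frac12\lambda(t+1)\rho(t+1)$. ■

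**Theorem 12** *Let $p\ge2$. Each of the following holds for a suitable convex $C^\infty$ function on $R^p$ which has a minimizer.*

*(a) Let $\varphi:[0,\infty)\to(0,1/50]$ be nonincreasing, with $\int_0^\infty\varphi^q<\infty$. There is a bounded descent sequence which satisfies $\delta_k\ge\varphi(T_k)|h_k|$ for all $k$ and does not converge.*

*(b) Let $0<c\le1/50$. There is a nonconstant finite descent sequence with $\delta_k\ge c|h_k|$ whose length is at least $(50c)^{-q}$ times its diameter.*

*(c) Let $0<c\le1/50$. There is a finite descent sequence with $\delta_k\ge c|h_k|$, starting at distance $1$ from a minimizer, whose length is at least $\exp\{(50c)^{-q/2}\}$.*

Proof. Let $\psi\le1$ be a staircase and let $m\ge0$. Put
$$\rho_j=4^{-(j+2)}\psi^{2^j},\qquad j=0,\dots,m .$$
Then $\rho_j\le4^{-j}/16$, and $2^{-j}\sqrt{\rho_j}=\rho_{j-1}$ for $j\ge1$.

The scalar curve $-\int_0^t\rho_m$ has rate $\rho_m$ and cap $1$. Apply Lemma 11 successively with $a=2^{-m},\dots,2^{-1}$. This gives a curve $X$ in $R^{m+1}$ with rate $\psi/16$ and $X(0)=0$. Since $\sum_{j\ge1}4^{-j}=1/3$, the bounds in the lemma give
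$$|\dot X|\le1,\qquad|g|\le\frac54,\qquad\Bigl|X(t)+e_1\int_0^t\rho_m\Bigr|\le\frac13 .\tag{6.3}$$

Sample the curve at times $0=t_0<t_1<\cdots$ tending to infinity, with spacing at most $1/20$. Include all multiples of $1/2$ and all break points of the last coordinate. Take the spacing so fine that
$$\gamma_k=\psi(t_k)(t_{k+1}-t_k)/16$$
does not exceed the cap at $t_k$. With $X_k=X(t_k)$ and $g_k=g(t_k)$,
$$g_k^T(X_k-X_j)\ge\gamma_k,\qquad j>k .\tag{6.4}$$
By (6.3),
$$\gamma_k/|g_k|\ge\psi(t_k)|X_{k+1}-X_k|/20 .$$
Lemma 10 therefore supplies an objective for which the efficiency of step $k$ is at least $\psi(t_k)/50$. If $m\ge1$, the variation of the last coordinate shows that $T_k\ge\lfloor t_k\rfloor/2$.

(a) Take $m=p-1$ and $\psi(t)=50\varphi(\lfloor t\rfloor/2)$. Then $\psi(t_k)/50\ge\varphi(T_k)$. The function $\rho_m$ is integrable, so the sequence is bounded by (6.3). Its limit points are zeros of $F$, and hence minimizers. In the first application of Lemma 11 the cap exceeds the rate. The second coordinate can therefore be made to take each of the values $0$ and $2^{-m-1}$ infinitely often.

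(b) Take $m=p-1$ and $\psi=50c$, and stop at an integer time $t$. The last point is a zero of $F$. The length is at least $t/2$, and the diameter is at most $1+\psi^qt/16$. Their ratio exceeds $\psi^{-q}$ when $t$ is large.

(c) Take $m=p-2$ and $\psi=50c$, and stop at the time $t=4\psi^{-q/2}$. Up to this time $|X|\le7/12$, by (6.3). In $R^p$ put
$$x_k=e^{t_k}(X_k,1),\qquad n_k=(g_k,\ \gamma_k-g_k^TX_k).$$
By (6.4), $n_k^Tx_k=e^{t_k}\gamma_k$, while $n_k^Tx\le0$ at all later points and at the origin. Also
$$|n_k|\le\frac32,\qquad|x_{k+1}-x_k|\le2e^{t_k}(t_{k+1}-t_k).$$
The separation measured along $n_k/|n_k|$ is thus at least $\psi|x_{k+1}-x_k|/48$. Lemma 10, with $\theta=48/50$, gives an objective which is minimized at the origin and for which every step has efficiency at least $c$. Finally $|x_0|=1$, and the length is at least $e^t-1\ge\exp(\psi^{-q/2})$. ■

Theorems 4, 8 and 12 together establish the three statements made in the introduction.

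**Remark 13** *The exponents $q$ and $q/2$ are exact in every dimension $p\ge2$. The constants raised to these powers in the upper and lower bounds differ by a factor of order $p^{5/2}$,* *and this gap has not been closed.*
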